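# A Short Hardness Proof for the Hypergraph Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borndörfer and Heismann showed that the hypergraph assignment problem (HAP) is NP-hard and APX-hard, even on partitioned hypergraphs with maximum part size 2. We give a simpler proof. A reduction from 3-dimensional matching represents each triple by a single hyperarc, and a set of these hyperarcs can be completed by arcs to a hyperassignment exactly if the triples are disjoint. This one equivalence yields both hardness statements, already for unit costs, as well as the NP-completeness of deciding whether a hyperassignment exists.

## 1 Hyperassignment and Matching Terminology

**Definition 1.1.** A *directed hypergraph* $D=(V,W,A)$ consists of disjoint finite sets $V$ and $W$ with $|V|=|W|$ and a set $A$ of *hyperarcs*. Each hyperarc is a nonempty subset of $V\cup W$ with equally many vertices in $V$ and in $W$. Hyperarcs with two vertices are called *arcs*. A *hyperassignment* is a set $H\subseteq A$ that partitions $V\cup W$.

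**Definition 1.2.** $D$ is *partitioned with maximum part size $d$* if $V$ and $W$ are each divided into *parts* of at most $d$ vertices such that, for every $a\in A$, each of the sets $a\cap V$ and $a\cap W$ lies within a single part.

**Problem 1.3** (HAP).

**Input:** A directed hypergraph $D=(V,W,A)$ and costs $c_A:A\to\mathbb R$.

**Output:** A hyperassignment $H$ minimizing $\sum_{a\in H}c_A(a)$, or the answer that $D$ has none.

These notions are due to Borndörfer and Heismann [BH12, BH15]. Like them, we reduce from the following problem.

**Problem 1.4** (3-Dimensional Matching).

**Input:** Disjoint finite sets $X,Y,Z$ and a nonempty set of triples $E\subseteq X\times Y\times Z$.

**Output:** A largest *matching*, i.e., a largest set $M\subseteq E$ in which no two triples share an element.

We write $\nu$ for the size of a largest matching and $\deg(u)$ for the number of triples containing the element $u$. The only results we use are the two on which [BH12] also relies.

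1. Deciding whether $\nu=|Z|$ is NP-complete for instances with $|X|=|Y|=|Z|$ [GJ79, Problem SP1].
2. Problem 1.4 is APX-hard for instances with $\deg(u)\le 3$ for all $u$ [Kan91]; see also [ACG+99].

APX-hardness refers to PTAS reductions [ACG+99]. To transfer it, it suffices to map instances forward and solutions back in polynomial time such that the relative error grows by at most a constant factor.

We assume throughout that every element lies in some triple and that $Z$ is a smallest of the three sets. This loses nothing. In (1), an unused element makes the answer negative. In (2), we can delete unused elements and permute the coordinates.

The hardness theorem is Theorem 2.1 of [BH12]. Its proof uses four families of hyperarcs, which form a gadget with two states for each triple, and shows that a hyperassignment exists exactly if there is a perfect matching. It does not spell out costs or an approximation-preserving map. Our comparisons refer to this March 2012 text, not to the later journal version [BH15].

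The closest other argument we know is the reduction of Lenstra, Shmoys and Tardos [LST90] for scheduling unrelated machines. Translated to the HAP, it has a part of size 2 for each triple. The selected triples are covered by two arcs each, and all others are absorbed by $\deg(z)-1$ dummy parts for each $z\in Z$. This already gives a short proof that feasibility is NP-complete, but again only perfect matchings are represented.

We take from these constructions the part of size 2 for each triple. We also borrow the device of absorbing all but one occurrence of an element by $\deg-1$ dummies, which appears in [LST90] and in Theorem 2.2 of [BH12] and goes back to Tutte [Tut54]. Our change is to exchange the roles of arcs and larger hyperarcs in [LST90]: a selected triple uses one hyperarc, and the arcs absorb the rest. Then matchings of every size are represented and counted exactly, so that approximation hardness needs no further construction.

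## 2 Complexity Results

**Theorem 2.1.** *On partitioned directed hypergraphs with maximum part size 2,*

*(a) the HAP is NP-hard and APX-hard, even if all costs are 1 and a hyperassignment is guaranteed to exist, and*

*(b) deciding whether a hyperassignment exists is NP-complete.*

*Proof.* Consider an instance of Problem 1.4 with $m=|E|$ triples. Let $V$ consist of the $2m$ vertices in the sets

$$V_e=\{(e,x),(e,y)\},\qquad e=(x,y,z)\in E.$$

For $u\in X\cup Y$, we call the $\deg(u)$ vertices $(e,u)$ the *occurrences* of $u$.

Let $W$ be a set of $2m$ new vertices. In it, choose pairwise disjoint subsets $W_z$ of size 2 for $z\in Z$ and $S_u$ of size $\deg(u)-1$ for $u\in X\cup Y$. They fit, since their total size is $2|Z|+2m-|X|-|Y|\le 2m$. Let $A$ consist of

- the hyperarcs $a_e=V_e\cup W_z$ for $e=(x,y,z)\in E$, and
- all arcs between $V$ and $W$, except that the vertices of $S_u$ are joined only to the occurrences of $u$.

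The hypergraph $D=(V,W,A)$ can be built in polynomial time. It is partitioned with maximum part size 2: the parts are the sets $V_e$, the sets $W_z$, and the remaining vertices as singletons.

**Claim.** *A set $M\subseteq E$ is a matching if and only if $\{a_e:e\in M\}$ can be completed by arcs to a hyperassignment.*

Suppose that a completion exists. The hyperarcs $a_e$, $e\in M$, are disjoint, so no $z\in Z$ lies in two triples of $M$. For $u\in X\cup Y$, the arcs covering $S_u$ use all occurrences of $u$ but one, so at most one triple of $M$ contains $u$. Thus $M$ is a matching.

Conversely, let $M$ be a matching. The hyperarcs $a_e$, $e\in M$, are disjoint and cover at most one occurrence of each $u\in X\cup Y$. Hence we can match each $S_u$ to uncovered occurrences of $u$. Equally many vertices now remain in $V$ and in $W$, and none of them lies in a set $S_u$. They can therefore be paired arbitrarily by arcs. This proves the claim.

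By the claim, every hyperassignment $H$ gives a matching $M(H)=\{e:a_e\in H\}$, and every matching arises in this way. In particular, $D$ has a hyperassignment.

(a) Give every hyperarc cost 1. Each $a_e$ covers two vertices of $V$ and each arc covers one, so $H$ has cost

$$|H|=2m-|M(H)|.$$

The minimum cost is thus $\mathrm{opt}=2m-\nu$, and NP-hardness follows from (1).

Now let all degrees be at most 3. A triple then meets at most seven triples, itself included. Every triple meets some triple of a largest matching, so $m\le 7\nu$ and $\mathrm{opt}\le 13\nu$. Consequently, $|H|\le(1+\varepsilon)\,\mathrm{opt}$ implies

$$\nu-|M(H)|=|H|-\mathrm{opt}\le 13\,\varepsilon\,\nu,$$

and APX-hardness follows from (2).

(b) Delete all arcs that meet a set $W_z$. A hyperassignment $H$ of $D$ survives exactly if every $W_z$ is covered by some $a_e\in H$, that is, if $|M(H)|=|Z|$. So the resulting hypergraph has a hyperassignment if and only if $\nu=|Z|$, and (1) applies. Membership in NP is clear. $\square$

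**Example 2.2.** Take the instance from Figure 4 of [BH12], with triples $e_1=(x_1,y_1,z_1)$, $e_2=(x_2,y_1,z_2)$ and $e_3=(x_1,y_2,z_1)$. Here $W$ consists of $W_{z_1}$, $W_{z_2}$, $S_{x_1}=\{s\}$ and $S_{y_1}=\{t\}$. The matching $\{e_2,e_3\}$ gives the hyperassignment

$$\bigl\{\,a_{e_2},\ a_{e_3},\ \{(e_1,x_1),s\},\ \{(e_1,y_1),t\}\,\bigr\}$$

of cost $6-2=4$. For the matching $\{e_1\}$, we complete $a_{e_1}$ by the arcs $\{(e_3,x_1),s\}$ and $\{(e_2,y_1),t\}$ and by two arcs from $(e_2,x_2)$ and $(e_3,y_2)$ to $W_{z_2}$. The cost is $6-1=5$.
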